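# When do finitely many box kernels suffice? A sharp criterion for supervised learning from regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from labeled intervals and points with the hinge loss is considered, and it is asked when the exact minimizer of the regularized functional risk is a finite combination of box kernels. The question is settled for all even, totally positive, integrable kernels on the line. Apart from the Laplace kernel, a finite representation exists for every data set if and only if the logarithmic derivative of the spectral density is not square-integrable. This condition is strictly weaker than quasi-analyticity. When it fails, a single long labeled interval requires infinitely many box kernels. For the Sobolev spline kernel of order $k\ge2$, the transition occurs at lengths of order $k^2$. For spectral decay of exponential order $\alpha>1/2$, an interval of length $A$ requires $\Theta(A^{2\alpha/(2\alpha-1)})$ box kernels. At $\alpha=1/2$ it requires exponentially many.

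*Keywords:* learning from regions; box kernels; hinge loss; representer theorems; total positivity; chattering.

## 1. Introduction

In learning from regions, the data are finitely many pairs $(\mathcal X_\kappa,y_\kappa)$, where $y_\kappa\in\{-1,1\}$ and $\mathcal X_\kappa$ is a subset of the input space, possibly a point. The setting goes back to knowledge-based support vector machines [1]. For regions given by intervals, it leads to the box kernels of [2].

Gnecco, Gori, Melacci and Sanguineti [3] compare two objectives. The *functional risk* integrates the loss over each region, and its minimizer solves an integral equation. The *average risk* applies the loss to the mean of the classifier over each region, and its minimizer is a finite combination of box kernels. For the hinge loss, the two are related in [3, Remark 2 and Proposition 3] under the hypothesis that no region meets the margin.

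One can try to enforce this hypothesis by cutting each region where it meets the margin, since cutting does not change the functional risk. We ask whether finitely many cuts are enough. We work on the real line, with regularization operators

$$L=e^{-\gamma D^2}\prod_{j\ge1}(I-a_j^2D^2),\qquad D=\frac{d}{dx},\quad \gamma\ge0,\quad a_1\ge a_2\ge\dots\ge0,\quad \sum_j a_j^2<\infty. \tag{1}$$

By Schoenberg's theorem [4], the Green's functions of the operators $L\ne I$ of this form are exactly the even totally positive probability densities. They include the Sobolev spline and Gaussian kernels considered in [3].

Leaving aside the elementary case of second-order $L$, we prove that *the minimizer of the functional risk is a finite combination of box kernels for every data set if and only if*

$$\gamma>0\qquad\text{or}\qquad\sum_j j\,a_j=\infty. \tag{2}$$

We also count the box kernels needed for one labeled interval $[-A,A]$, when the weight of the loss per unit length is fixed and exceeds the regularization parameter.

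| Operator | Number of box kernels |
|---|---|
| Sobolev spline, $(I-D^2)^k$, $k\ge2$ | finite for $A\le ck^2$, infinite for $A\ge Ck^2$ |
| $\gamma=0$, $a_j=j^{-1/\alpha}$, $0<\alpha<1/2$ | infinite for large $A$ |
| $\gamma=0$, $a_j=j^{-2}$ | $e^{\Theta(A)}$ |
| $\gamma=0$, $a_j=j^{-1/\alpha}$, $1/2<\alpha<2$ | $\Theta(A^{2\alpha/(2\alpha-1)})$ |
| Gaussian | $\Theta(A^{4/3})$ |

Both ends of this scale have precedents. For analytic kernels, finiteness follows from the identity theorem, as in the study of minimum-energy measures in [5]. That argument extends to the quasi-analytic case $\sum a_j=\infty$ and stops there. Condition (2) also covers kernels whose Hilbert space contains bump functions. For operators of finite order, infinitely many switches next to a flat piece are known as chattering [6, 7]. A fourth-order variational problem close to ours was solved in [8], and weighted energy estimates were used in [9] to obtain flat pieces at every finite order. We know of no earlier criterion locating the boundary between the two behaviors.

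The closest counting results concern a different problem, the optimal input of the amplitude-constrained Gaussian channel. Its support was predicted in [10] to grow like $A^{4/3}$. The lower bound was proved in [11], and the exact asymptotics in [12, 13]. As in [11, 12], our lower bounds on the count pass through a flatness estimate. A phase shift under smoothing, central to [13] in the Gaussian case, also drives our upper bounds. We compute this shift only for an explicit square wave, and transfer it to the minimizer through canonical functions in the sense of Markov and Krein [14]. No regularity of the margin crossings is then needed, which lets us treat all operators (1) and arbitrary data.

Section 2 formulates the problem. Section 3 limits the speed at which margin crossings can accumulate, and Section 4 shows that the minimizer is very flat inside a long box. Section 5 proves the criterion, Section 6 establishes the table, and Section 7 is a discussion. Two appendices treat sign changes and square waves.

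## 2. Learning from labeled intervals and points

**Assumption 1.** *The operator $L$ has the form (1), and $\gamma+a_2>0$.*

This is assumed throughout, except in the Remarks. We say that $L$ has *finite order* $2k$ if $\gamma=0$ and exactly $k$ of the $a_j$ are nonzero. Otherwise it has *infinite order*. Put

$$\Lambda(\xi):=e^{\gamma\xi^2}\prod_j(1+a_j^2\xi^2),\qquad \Phi:=\log\Lambda,\qquad n(\xi):=\xi\Phi'(\xi)=2\gamma\xi^2+\sum_j\frac{2a_j^2\xi^2}{1+a_j^2\xi^2}.$$

On $(0,\infty)$ the function $n$ increases, while $n(\xi)/\xi^2$ and $\Phi(\xi)/\xi^2$ do not increase. For complex $z$ we have $|\Lambda(z)|\le\Lambda(|z|)$. Define

$$J:=\int_0^\infty\Phi'(\xi)^2\,d\xi.$$

If $\gamma>0$, then $J=\infty$. If $\gamma=0$, termwise integration gives $J=2\pi\sum_{i,j}a_ia_j/(a_i+a_j)$, summed over nonzero $a_i,a_j$. Each term of the sum lies between $\frac12\min(a_i,a_j)$ and $\min(a_i,a_j)$, and $\sum_{i,j}\min(a_i,a_j)=\sum_j(2j-1)a_j$. Hence (2) is equivalent to $J=\infty$.

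With $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi x}dx$, the Green's function $g$ is given by $\hat g=1/\Lambda$. It is an even, unimodal, Lipschitz probability density, being the convolution of the Laplace densities $g_j(x)=e^{-|x|/a_j}/(2a_j)$ and, if $\gamma>0$, a Gaussian. Its reproducing kernel Hilbert space has norm $\|f\|_L^2=\frac1{2\pi}\int\Lambda|\hat f|^2$. When $\gamma=0$, we write $L_k$ and $\Lambda_k$ for the products of the first $k$ factors, and $g_{>k}$ for the convolution of the $g_j$ with $j>k$.

Each region $\mathcal X_\kappa$ is a compact interval (a *box*) or a point, and carries a weight $w_\kappa>0$. As in [3], $\hat 1_{\mathcal X_\kappa}$ denotes the uniform probability measure on it. With $V(y,t)=\max(0,1-yt)$, the functional and average risks are

$$R(f)=\sum_\kappa w_\kappa\int V(y_\kappa,f)\,\hat1_{\mathcal X_\kappa}+\frac\lambda2\|f\|_L^2,\qquad R_m(f)=\sum_\kappa w_\kappa V\Big(y_\kappa,\int f\,\hat1_{\mathcal X_\kappa}\Big)+\frac\lambda2\|f\|_L^2,$$

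where $\lambda>0$. A *subdivision* cuts the boxes into finitely many pieces and shares each weight in proportion to length. It leaves $R$ unchanged.

Both risks are continuous and strongly convex. By the subdifferential calculus [15, Chapter I], the unique minimizer $f^\circ$ of $R$ is characterized by

$$f^\circ=g*\mu,\qquad \mu=\frac1\lambda\sum_\kappa w_\kappa y_\kappa\eta_\kappa\hat1_{\mathcal X_\kappa}, \tag{3}$$

where $\eta_\kappa:\mathcal X_\kappa\to[0,1]$ equals $1$ where $y_\kappa f^\circ<1$ and $0$ where $y_\kappa f^\circ>1$. The minimizer of $R_m$ is characterized in the same way, with each $\eta_\kappa$ a constant subject to the same conditions on the mean over $\mathcal X_\kappa$.

A function is *finitely representable* if it is a finite linear combination of box kernels $g*\hat1_B$, for arbitrary boxes or points $B$. A *step measure* is a step function with finitely many jumps plus finitely many atoms. Since $\hat g$ never vanishes, $f^\circ$ is finitely representable if and only if $\mu$ is a step measure. Every minimizer of an average risk is finitely representable.

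**Proposition 1.** *If the margin set $\{|f^\circ|=1\}$ is finite, then $f^\circ$ minimizes the average risk of some subdivision.*

PROOF. Cut the boxes at the points of the margin set. Inside each piece, $y_\kappa f^\circ-1$ has a constant strict sign, which is also the sign of its mean. So (3) is the optimality condition for the average risk. ∎

The *one-box problem* has the single region $[-A,A]$, with label $1$. Put $M:=w_1/(2A\lambda)$. If $M\le1$, then $f^\circ=Mg*1_{[-A,A]}$, so we always assume $M>1$. With $F:=f^\circ-1$ and $\nu:=\mu-1$, we have $F=g*\nu$, $-1\le\nu\le M-1$, and

$$\nu=M-1\ \text{ on }[-A,A]\cap\{F<0\},\qquad \nu=-1\ \text{ on }\{F>0\}\cup\{|x|>A\}. \tag{4}$$

**Lemma 1.** *In the one-box problem, suppose that $F$ has infinitely many zeros, and let $x_0$ be their leftmost accumulation point. Then $f^\circ$ is not finitely representable. If $L$ has finite order, $F$ changes sign infinitely often in $(-A,x_0)\subset[-A,A]$.*

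PROOF. For infinite order, $\nu$ has infinitely many sign changes by Lemma A.1(ii) in Appendix A.

Let the order be $2k\ge4$. On each side of the box, $F$ is an exponential polynomial tending to $-1$. So it has finitely many zeros outside the box, and $|x_0|\le A$. For $j<2k$, the derivative $F^{(j)}$ is bounded and Lipschitz, and vanishes at $x_0$.

Let $u\not\equiv0$ be bounded and Lipschitz on $(-\infty,x_0]$, with $u(x_0)=0$ and at least $v$ sign changes, and let $a>0$. The function $e^{-x/a}u$ vanishes at $x_0$, so $u-au'$ is nonzero and has at least $v$ sign changes. The function $e^{x/a}u$ vanishes at both $x_0$ and $-\infty$, so $u+au'$ has at least $v+1$.

Suppose that $F$ has only $v<\infty$ sign changes on $(-\infty,x_0)$. Applying the $2k$ factors $I\pm a_jD$ in turn, we find that $\nu=LF$ has at least $v+k$ there. The zeros of $F$ in this half-line are isolated, so (4) allows at most $v+1$. This contradicts $k\ge2$. Hence $F$ changes sign infinitely often in $(-A,x_0)$, and so does $\nu$. ∎

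## 3. Spacing of the margin crossings

Let $\omega_+,\omega_-$ be positive step functions. A function $\rho$ is *admissible* if $-\omega_-\le\rho\le\omega_+$. It is *extreme with $v$ switches* on an open interval if $v$ points divide the interval into pieces, on each of which $\rho=\omega_+$ or $\rho=-\omega_-$.

**Lemma 2 (Comparison).** *Let $L$ have infinite order, let $\omega_\pm$ be symmetric about $x_c$, and let $\bar x<x_c$. Let $\nu,\nu^*$ be admissible. Suppose that*

i. *$g*\nu$ vanishes at $z_1<\dots<z_{2P}$;*

ii. *$g*\nu^*$ vanishes on a set $z_1^*<\dots<z_{2P}^*$ symmetric about $x_c$, with $z_i\le z_i^*$ for all $i$;*

iii. *$\nu$ is extreme with $v$ switches on $(-\infty,\bar x)$, and $\nu^*$ is extreme with $v^*$ switches on $(\bar x,2x_c-\bar x)$.*

*Then $2P\le2v+v^*+4$.*

PROOF. Put $N=2P$. Call $\rho$ *canonical* for $Z=\{z_1<\dots<z_N\}$ if $g*\rho=0$ on $Z$ and $\rho$ equals $-\omega_-,\omega_+,-\omega_-,\dots$ on the successive intervals cut out by $N$ points $t_1<\dots<t_N$. Set $z_0=t_0=-\infty$ and $z_{N+1}=t_{N+1}=\infty$.

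*Existence.* Fix $z<z_1$. Among the functions $h=-g(\cdot-z)+\sum_i\beta_ig(\cdot-z_i)$, minimize $\int(\omega_+h^++\omega_-h^-)$. By Lemma A.1(ii), the minimizer $h$ has at most $N$ zeros. We may therefore differentiate in the $\beta_i$, and find that $\rho=\omega_+1_{\{h>0\}}-\omega_-1_{\{h<0\}}$ satisfies $g*\rho=0$ on $Z$. By Lemma A.1(ii) again, $\rho$ and $h$ have exactly $N$ sign changes. By Lemma A.1(i), the first sign of $h$ is that of its leftmost coefficient, which is negative. So $\rho$ is canonical.

Every canonical $\rho$ satisfies

$$(-1)^i(g*\rho)(x)<0\qquad\text{for }z_i<x<z_{i+1},\quad 0\le i\le N. \tag{5}$$

Otherwise Lemma A.1(i), applied to $Z\cup\{x\}$, would make the first sign of $\rho$ positive.

*Monotonicity.* Let $\rho,\tilde\rho$ be canonical for $Z,\tilde Z$, where $z_i\le\tilde z_i$ for all $i$. We claim that $t_i\le\tilde t_i$ for all $i$. By moving the points one at a time, starting with the last, we may assume that also $\tilde z_i\le z_{i+1}$. Then (5) for $\tilde\rho$ gives $(-1)^{i-1}\,g*(\rho-\tilde\rho)(z_i)\ge0$.

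If $\rho\ne\tilde\rho$, Lemma A.1(i) provides points $x_1<\dots<x_N$, none of them a switch, with $(-1)^{i-1}(\rho-\tilde\rho)(x_i)>0$. At $x_i$, therefore, $\rho$ has sign $(-1)^{i-1}$ and $\tilde\rho$ has the opposite sign. Both functions have $N+1$ intervals of constant sign, the first one negative. This forces $x_i\in(t_i,t_{i+1})\cap(\tilde t_{i-1},\tilde t_i)$, which proves the claim. Taking $Z=\tilde Z$ shows that canonical functions are unique.

*Counting.* Let $\rho,\rho^*$ be canonical for $\{z_i\},\{z_i^*\}$, and let $\tau,\tau^*$ be their numbers of switches in $(-\infty,\bar x]$. By monotonicity, $\tau^*\le\tau$. By uniqueness, $\rho^*$ is symmetric about $x_c$.

The difference $\nu-\rho$ has the weak sign of $\nu$ to the left of $\bar x$, and that of $-\rho$ to the right. So it has at most $v+1+N-\tau$ sign changes. By Lemma A.1(ii), it has at least $N$ or vanishes. In both cases $\tau\le v+1$.

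Similarly, $\nu^*-\rho^*$ has the weak sign of $\nu^*$ on $(\bar x,2x_c-\bar x)$, and that of $-\rho^*$ outside. Whether or not it vanishes, we get $N\le2\tau^*+v^*+2\le 2v+v^*+4$. ∎

We take for $\nu^*$ a square wave of slowly varying frequency. Given $c_\pm>0$, let $W$ be the even $2\pi$-periodic function equal to $c_+$ for $|t|<\pi c_-/(c_++c_-)$ and to $-c_-$ on the rest of $[-\pi,\pi]$. Its Fourier coefficients satisfy $W_0=0$, $W_1>0$ and $W_h=O(1/|h|)$.

**Lemma 3 (Phase shift).** *For every $\theta\ge1$ there is $\delta\in(0,1/22]$ with the following property. Fix $K\ge1$ and $c_\pm>0$. Suppose that $n:=n(1)$ is large, $\Phi(1)\le\theta n$, and $0<a\le n^{10}$. Put*

$$\ell:=\frac{\delta n^2}K,\qquad S(x):=x+\delta\ell\sin\frac x\ell,\qquad \Theta:=S-\tfrac12\Phi'(S')^2S''.$$

*There is an even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-a,a]$ and to $0$ for $|x|\ge a+4n/\delta$, such that*

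$$\Lambda(S')\cdot g*\big(\chi W(S)\big)=2W_1\cos\Theta+o(1)\ \text{ on }[-a,a],\qquad \Theta'=S'+o(1)\ \text{ on }\mathbb R.$$

*The errors tend to zero as $n\to\infty$, uniformly in $x$, $a$ and $L$.*

The proof is in Appendix B.

A *crossing system* with parameters $(c_+,c_-,m)$ consists of a signed measure $\nu$, a number $b\ge-\infty$, and a bounded sequence $z_1<z_2<\cdots$ in $(b,\infty)$, finite or infinite, such that:

(a) each $z_i$ is an isolated zero at which $g*\nu$ changes sign;

(b) on each $(z_i,z_{i+1})$, $\nu$ is one of the constants $c_+$, $-c_-$;

(c) on $(-\infty,z_1)$, $\nu$ is a step measure with at most $m$ jumps and atoms in all, and on $(b,z_1)$ it takes only the values $c_+$, $-c_-$;

(d) $-c_-\le\nu\le c_+$ on $(b,\infty)$, and if $b$ is finite, $\nu=0$ on $(2z_1-b,\infty)$.

Put $\Delta:=\sup_iz_i-z_1$. For $q>0$, let $i(q)$ be the least index maximizing $z_i-\pi i/q$, and put $X(q):=z_{i(q)}$. The function $X$ is nondecreasing. Informally, $X(q)$ is the place where the crossings reach frequency $q$.

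**Proposition 2.** *There is $C_0=C_0(c_+,c_-,m,\theta)$, independent of $L$, such that every crossing system has the following property. Let $q>0$ and $n=n(q)$ satisfy*

$$n\ge C_0,\qquad \Phi(q)\le\theta n,\qquad q\Delta\le n^9,\qquad C_0\Phi'(q)\le z_1-b, \tag{6}$$

*and let the sequence have at least $2q\Delta+n^2$ terms. Then*

$$X(2q)-X(q/2)\ge\frac{n^2}{C_0\,q}. \tag{7}$$

PROOF. The statement is invariant under dilations, so let $q=1$. We use Lemma 3 with $K=4\pi(2m+5)$. It suffices to derive a contradiction from $X(2)-X(1/2)\le\ell$ when $C_0$ is large.

Translate so that $X(1/2)=-2\ell$, and put $a:=-z_1\le\Delta+2\ell\le n^{10}$. The function $\Theta$ is odd, and $1/2<\Theta'<2$. Let $i_0$ maximize $\Theta(z_i)-\pi i$, and put $\bar x:=z_{i_0}$.

For $i>i(2)$ we have $z_i-X(2)\le\pi(i-i(2))/2$, so $\Theta(z_i)-\pi i<\Theta(X(2))-\pi i(2)$. Thus $i_0\le i(2)$. In the same way, $\Theta'>1/2$ gives $i_0\ge i(1/2)$. Hence $-2\ell\le\bar x\le-\ell$. At such a point $S''\ge0.8\,K/n^2$, and $\Phi'(S')\ge(1-\delta)n$. Therefore

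$$S(\bar x)-\Theta(\bar x)>K/4=\pi(2m+5). \tag{8}$$

Let $P$ be the largest integer strictly below $i_0+|\Theta(\bar x)|/\pi-1$. We have $i_0\le i(2)\le1+2\Delta/\pi$ and $\ell/2\le|\Theta(\bar x)|\le4\ell$. So $P\ge1$ and $2P\le2\Delta+n^2$, and the points $z_1,\dots,z_{2P}$ exist. Put $x_j:=\Theta^{-1}(\pi j)$. By the choice of $i_0$ and $P$,

$$z_i<x_{i-1-P}\qquad(1\le i\le2P). \tag{9}$$

In particular, $x_{-P},\dots,x_P$ lie in $[-a,a]$. By Lemma 3, the even function $\nu^*:=\chi W(S)$ satisfies

$$(-1)^j(g*\nu^*)(x_j)>0\qquad(|j|\le P). \tag{10}$$

By the last condition in (6), $\nu^*$ vanishes outside $(b,-b)$.

To apply Lemma 2, we make three arbitrarily small changes. We increase $\gamma$ slightly, so that $L$ has infinite order. We spread each atom of $\nu$ over a short interval to its left. On the pieces of $(-\infty,b)$ where $\nu=0$, we give $\nu$ a small positive value. The functions $g*\nu$ and $g*\nu^*$ change uniformly little. So (10) persists, and by (a) the new $g*\nu$ has $2P$ distinct zeros satisfying (9). By (10), $g*\nu^*$ has a symmetric set of zeros $z_i^*\in(x_{i-1-P},x_{i-P})$.

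Define even weights by $\omega_\pm=c_\pm$ on $(b,-b)$ and $\omega_\pm=|\nu|$ on $(-\infty,b)$. Both $\nu$ and $\nu^*$ are admissible; for $\nu$ we use (d) and $2z_1-b\le-b$. On $(-\infty,\bar x)$, $\nu$ is extreme with at most $2m+i_0$ switches. On $(\bar x,-\bar x)$, $\nu^*$ is extreme with at most $2|S(\bar x)|/\pi+2$ switches. Lemma 2 yields

$$i_0+\frac{|\Theta(\bar x)|}\pi-2\le P\le2m+i_0+\frac{|S(\bar x)|}\pi+3.$$

Since $S(\bar x)$ and $\Theta(\bar x)$ are negative, this contradicts (8). ∎

## 4. Flatness inside a long box

This section concerns the one-box problem. Put $c_0:=\min(1,M-1)$. By (4), $F\nu\le-c_0|F|$ on $[-A,A]$. Everywhere, $|F|\le M$, $|\nu|\le M$ and $|F'|\le M\|g'\|_1$. In this section, the constants $c,C$ depend only on $M$ and an upper bound for $\|g'\|_1$.

**Lemma 4.** *Let $s>0$ and $B,\varepsilon\ge0$, and assume one of the following:*

i. *$\gamma=0$, $\varepsilon=0$, and $\operatorname{Re}\Lambda_k(\xi+\mathrm is)\ge-B$ for all $k$ and all real $\xi$;*

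ii. *$a_1s<1$, $B=0$, and $\operatorname{Re}\big(1/\Lambda(\xi+\mathrm is)\big)\ge-\varepsilon$ for all real $\xi$.*

*If $0\le d\le A_1\le A$ and $2B|F|\le c_0$ on $[-A_1,A_1]$, then*

$$F(x)^2\le C(1+1/s)\big(\varepsilon+(1+B)e^{-2sd}\big)\qquad\text{for }|x|\le A_1-d.$$

PROOF. Put $e_\pm(t)=e^{\pm s(t-x)}$ and $\psi=2/(e_+^2+e_-^2)$.

In case (i), let $u_\pm=e_\pm\psi F$, so that $F=\frac12\sum_\pm e_\pm u_\pm$. By Plancherel's theorem,

$$\int\psi F\,L_kF=\frac12\sum_\pm\int u_\pm e_\mp L_k(e_\pm u_\pm)=\frac1{4\pi}\sum_\pm\int\operatorname{Re}\Lambda_k(\xi+\mathrm is)\,|\hat u_\pm|^2\ge-B\int\psi F^2.$$

As $k$ grows, $L_kF=g_{>k}*\nu$ stays bounded and tends to $\nu$ locally in $\mathcal L^1$, so we may pass to the limit.

In case (ii), the functions $e^{\pm st}g(t)$ are integrable. The same computation applies to $\int\psi\nu\,(g*\nu)$, with $u_\pm=e_\pm\psi\nu$ and the symbol $1/\Lambda$. In both cases,

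$$\int\psi\,(-F\nu-BF^2)\le\varepsilon\int\psi\nu^2.$$

The bracket is at least $c_0|F|/2$ on $[-A_1,A_1]$, and at least $c_0|F|/2-C(1+B)$ elsewhere. Hence

$$\int\psi|F|\le\frac Cs\big(\varepsilon+(1+B)e^{-2sd}\big).$$

For $|t-x|\le c|F(x)|/(1+s)$ we have $\psi(t)|F(t)|\ge|F(x)|/4$. So $\int\psi|F|\ge cF(x)^2/(2+2s)$, and the claim follows. ∎

To verify the hypotheses, we use the estimate

$$|\arg\Lambda(\xi+\mathrm is)|\le\tfrac43\,s\,\Phi'(|\xi|)\qquad\text{if }2a_1s\le1\text{ or }|\xi|\ge2s. \tag{11}$$

Indeed, under either condition the factor $1+a_j^2(\xi+\mathrm is)^2$ has real part at least $\frac34(1+a_j^2\xi^2)$, and its imaginary part is $2a_j^2\xi s$. The Gaussian factor has argument $2\gamma\xi s$. The same bound holds for every $\Lambda_k$. As $4/3<\pi/2$, the real part is then positive whenever $s\Phi'(|\xi|)\le1$.

**Proposition 3.** *Suppose that $\Psi(\xi):=\sup_{t\ge\xi}\Phi'(t)$ tends to $0$ as $\xi\to\infty$. Fix $s_0\in(0,1]$ with $2a_1s_0\le1$ and $s_0\Psi(0)\le1$. Put $s_j=2^js_0$, and let $p_j$ be the least $p\ge2s_j$ with $s_j\Psi(p)\le1$. For a suitable $C$, put*

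$$d_j:=\frac C{s_j}\big(1+\log(1/s_0)+\Phi(p_{j+1})\big).$$

*Then, for all $j\ge1$, $|F(x)|\le1/\Lambda(2p_j)$ whenever $|x|\le A-d_0-\dots-d_{j-1}$.*

PROOF. The hypothesis forces $\gamma=0$. Put $B_0=0$, and $B_j=\Lambda(2p_j)$ for $j\ge1$. Condition (i) of Lemma 4 holds for $(s_j,B_j)$. For $j=0$, or for $|\xi|\ge p_j$, this follows from (11). In the remaining case, $|\Lambda_k(\xi+\mathrm is_j)|\le\Lambda(2p_j)$.

Suppose that $2B_j|F|\le c_0$ on $[-A_1,A_1]$, which holds for $j=0$ and $A_1=A$. We have $B_j\le B_{j+1}\le e^{4\Phi(p_{j+1})}$. So, if $C$ is large enough, Lemma 4 gives $2B_{j+1}|F|\le c_0$ for $|x|\le A_1-d_j$. The claim follows by induction. ∎

## 5. Finite representer theorems

**Theorem 1 (Finite representer theorem for the risk $R$).** *Let $J=\infty$. For every finite family of labeled boxes and points, all weights, and every $\lambda>0$, the margin set of $f^\circ$ is finite. Hence $f^\circ$ is finitely representable and minimizes the average risk of a subdivision.*

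PROOF. The margin set is compact, since $f^\circ$ tends to $0$ at infinity. Suppose that it is infinite, and let $x_0$ be its leftmost accumulation point. Reversing the labels if necessary, assume $f^\circ(x_0)=1$. Put $F=f^\circ-1$ and $\nu=\mu-1$. Since $L$ has infinite order, $F$ is smooth, and all its derivatives vanish at $x_0$.

*Step 1: the quasi-analytic case.* If $\gamma>0$, then $F$ is entire, so $F\equiv0$. This is impossible.

If $\gamma=0$, then $\|g_j'\|_1=1/a_j$ gives $\|F^{(j)}\|_\infty\le CM_j$, with $M_j=(a_2\cdots a_{j+1})^{-1}$. The Denjoy–Carleman theorem [16, Theorem 19.11] states that a function with such bounds, vanishing to infinite order at a point, is zero when $(M_j)$ is log-convex and $\sum M_{j-1}/M_j=\infty$. This excludes $\sum a_j=\infty$.

We are left with $\gamma=0$ and $\sum a_j<\infty$. The $j$-th term of $\Phi'$ is at most $a_j$, so $\Phi'(\xi)\to0$ by dominated convergence.

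*Step 2: truncation at $x_0$.* We have $(g_{>k}*\nu)(x_0)=L_kF(x_0)=0$ for all $k$. The densities $g_{>k}$ are even and unimodal, with variances tending to $0$. Hence $g_{>k}(0)\to\infty$, while $g_{>k}(x)\le1/(2|x|)$. It follows that $\nu$ has no atom at $x_0$.

Let $\tilde F$ and $\tilde\nu$ equal $F$ and $\nu$ on $(-\infty,x_0)$, and zero elsewhere. The function $\tilde F$ is smooth. If $\hat\varphi\in\mathcal C_0^\infty$, then

$$\int\tilde F\,L_k\varphi=\int_{-\infty}^{x_0}\varphi\,(g_{>k}*\nu).$$

Letting $k\to\infty$ gives $\int\tilde F\,L\varphi=\int\varphi\,d\tilde\nu=\int(g*\tilde\nu)\,L\varphi$. The functions $L\varphi$ are dense in $\mathcal L^1$, so $\tilde F=g*\tilde\nu$.

*Step 3: a crossing system.* By (3) and the choice of $x_0$, $\nu$ is a step measure on $(-\infty,x]$ for each $x<x_0$. Choose $b<x_0$ so that $[b,x_0)$ contains no labeled point and no endpoint of a box, and $f^\circ>-1$ on it. By (3), there are real constants $c_+\ge-c_-$ such that, on $(b,x_0)$, $\nu=c_+$ where $F<0$ and $\nu=-c_-$ where $F>0$.

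The measure $\tilde\nu$ is nonzero, and $g*\tilde\nu$ vanishes on a half-line. By Lemma A.1(ii), $\tilde\nu$ has infinitely many sign changes. Therefore $c_\pm>0$, and the sign changes of $F$ accumulate at $x_0$ from the left. Let $z_1<z_2<\cdots$ be those in $(\frac{b+x_0}2,x_0)$. Together with $\tilde\nu$ and $b$, they form an infinite crossing system, for some $m$.

*Step 4: summation over scales.* Put $q_j=4^j$ and $n_j=n(q_j)$ for $j\ge0$. Since $\int_{q_{j-1}}^{q_j}\Phi'^2\le3n_j^2/q_j$, the series $\sum n_j^2/q_j$ diverges.

Call $j$ a *record* if $n_iq_i^{-1/4}\le n_jq_j^{-1/4}$ for all $i\le j$. If $i$ is the last record not exceeding $j$, then $n_j^2/q_j\le2^{i-j}n_i^2/q_i$. So the series still diverges when restricted to records. At a record,

$$n_j\ge n_0q_j^{1/4},\qquad \Phi(q_j)\le\Phi(1)+\log4\sum_{i=1}^j2^{(i-j)/2}n_j\le\theta n_j,$$

with $\theta$ independent of $j$. Since also $\Phi'(q_j)\to0$, condition (6) holds at every large record.

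The intervals $[X(q_j/2),X(2q_j)]$ have disjoint interiors and lie in $[z_1,x_0]$. By (7), their total length is infinite. This contradiction shows that the margin set is finite, and Proposition 1 gives the rest. ∎

**Theorem 2 (Failure of finite representation).** *Let $J<\infty$. For every $M>1$ there is $d<\infty$ such that, in the one-box problem with $A>d$, we have $f^\circ=1$ on $[-A+d,A-d]$ and $f^\circ$ is not finitely representable. In particular, $f^\circ$ minimizes the average risk of no subdivision.*

PROOF. Since $n$ increases, $\Phi'\ge\Phi'(t)/2$ on $[t,2t]$. Hence

$$\Psi(\xi)^2\le6\int_\xi^\infty\Phi'(t)^2\,\frac{dt}t.$$

So $\Psi\to0$ and $\int_0^\infty\Psi^2\le6J$, and Proposition 3 applies.

If $p_j>\xi$, then $\xi<2s_j$ or $s_j\Psi(\xi)>1$. In either case $1/s_j\le\min(1/s_0,2/\xi)+\Psi(\xi)$. Therefore

$$\sum_{j\ge1}\frac{\Phi(p_j)}{s_j}=\int_0^\infty\Phi'(\xi)\sum_{j\ge1:\,p_j>\xi}\frac1{s_j}\,d\xi\le2\int_0^\infty\Phi'(\xi)\big(\min(1/s_0,2/\xi)+\Psi(\xi)\big)\,d\xi,$$

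which is finite by the Cauchy–Schwarz inequality. Thus $d:=\sum_j d_j<\infty$. Since $\Lambda(2p_j)\to\infty$, Proposition 3 gives $F=0$ on $[-A+d,A-d]$. Lemma 1 completes the proof. ∎

**Remark 1.** For $L=I-a^2D^2$, which Assumption 1 excludes, $f^\circ$ is always finitely representable. Between consecutive endpoints and labeled points, (3) reads $a^2f''\in\partial U(f)$, where $U(t)$ is $t^2/2$ plus a convex function. If $t_0$ minimizes $U$, then $|f-t_0|$ is convex there, and strictly convex where positive. So each level set of $f$ there is an interval or has at most two points. Where $f$ is constant, so is $\mu=Lf$. Hence $\mu$ is a step measure.

**Remark 2.** In dimension at least two, cutting does not help even for the Gaussian kernel and one labeled box. If $\mu$ were a finite combination of indicators of boxes and not constant on the labeled box, then $f^\circ$ would equal $1$ on a face across which $\mu$ jumps. By analyticity it would equal $1$ on a whole hyperplane, contradicting its decay at infinity.

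## 6. Sobolev splines versus smoother kernels: A comparison

We return to the one-box problem, with $M>1$ fixed. Up to a dilation, letting $A$ grow amounts to shrinking the width of the kernel while the box and $\lambda$ stay fixed. Up to a constant factor, the next operator is the Sobolev spline operator of [3].

**Theorem 3 (Critical length for Sobolev splines).** *Let $L=(I-\sigma^{-2}D^2)^k$ with $k\ge2$. There are $c,C>0$, depending only on $M$, such that $f^\circ$ is finitely representable if $\sigma A\le ck^2$, and is not if $\sigma A\ge Ck^2$.*

PROOF. We may take $\sigma=1$. Then $\|g'\|_1\le1$, $g\le1/2$ and $\Phi'(\xi)\le\min(k,2k/\xi)$.

In Proposition 3 take $s_0=1/k$. Then $p_j\le2^{j+1}$ and $\Phi(p_{j+1})\le2k(j+2)$, so $d_j\le Ck^2(j+2)2^{-j}$. Thus the number $d$ in Theorem 2 is $O(k^2)$, which proves the second claim.

Now suppose that $f^\circ$ is not finitely representable. By Proposition 1, $F$ has infinitely many zeros. Since $f^\circ\le AM$, this requires $A\ge1/M$, which settles bounded $k$. By Lemma 1, the sign changes of $F$ in $(-A,x_0)$ form an infinite crossing system, with $b=-\infty$ and parameters $(M-1,1,1)$. At $q=1$ we have $n=k$ and $\Phi(1)\le k$. So, for $k\ge C_0$, either $2A>k^9$ or Proposition 2 gives $2A\ge k^2/C_0$. ∎

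Let $N(A)$ be the least number of box kernels in a representation of $f^\circ$. The hypothesis of the next theorem holds with $\alpha=2$ for the Gaussian kernel, and with $\alpha<2$ for $\gamma=0$ and $a_j=j^{-1/\alpha}$.

**Theorem 4 (Number of box kernels).** *Suppose that $n(\xi)\asymp\xi^\alpha$ for $\xi\ge1$, where $1/2\le\alpha\le2$. As $A\to\infty$,*

$$N(A)\asymp A^{2\alpha/(2\alpha-1)}\quad\text{if }\alpha>\tfrac12,\qquad\qquad \log N(A)\asymp A\quad\text{if }\alpha=\tfrac12.$$

*The implied constants depend on $L$ and $M$.*

PROOF. Here $J=\infty$ and $\Phi(\xi)\asymp\xi^\alpha$ for $\xi\ge1$. By Theorem 1 and (4), $\mu/M$ is the indicator of a finite union of intervals, so $N(A)$ is half its number of jumps. If $F$ changes sign $v$ times in $(-A,A)$, then $v\le2N(A)\le v+2$. These sign changes form a crossing system with $b=-\infty$, $m=1$ and $\Delta\le2A$.

*Upper bounds.* For $\alpha>1/2$, take $q=C_1A^{1/(2\alpha-1)}$, with $C_1$ so large that $n(q)^2/(C_0q)>2A$. For large $A$, (6) holds and (7) is impossible. Hence

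$$v<4Aq+n(q)^2=O\big(A^{2\alpha/(2\alpha-1)}\big).$$

For $\alpha=1/2$, (6) holds at all $q=4^j$ with $j\ge A$, once $A$ is large. The right side of (7) is then bounded below by a positive constant. The left sides add up to at most $2A$, so (7) fails for some $j=O(A)$. For that $q$, we get $v<4Aq+n(q)^2=e^{O(A)}$.

*Flatness.* We claim that $|F|\le e^{-r}$ on $[-A/2,A/2]$ for an even integer $r$ with

$$r\asymp A^{\alpha/(2\alpha-1)}\quad(\alpha>1/2),\qquad\qquad\log r\asymp A\quad(\alpha=1/2).$$

For $\alpha<1$, use Proposition 3. We have $\Psi(\xi)\asymp\xi^{\alpha-1}$ for $\xi\ge1$, so

$$p_j\asymp2^{j/(1-\alpha)},\qquad \Phi(p_j)\asymp2^{j\alpha/(1-\alpha)},\qquad d_j\asymp2^{j(2\alpha-1)/(1-\alpha)}.$$

The largest $j$ with $d_0+\dots+d_{j-1}\le A/2$ gives the claim.

For $\alpha\ge1$, put $p=A^{1/(2\alpha-1)}$ and $s=cp^{1-\alpha}$, with $c$ small. By (11), $\operatorname{Re}(1/\Lambda(\xi+\mathrm is))\ge0$ for $|\xi|\le p$. For $|\xi|\ge p$, comparing factors gives $|\Lambda(\xi+\mathrm is)|\ge\Lambda(\mathrm is)\Lambda(\xi)\ge\Lambda(p)/2$. Apply Lemma 4(ii) with $\varepsilon=2/\Lambda(p)$, $A_1=A$ and $d=A/2$. Since $sA\asymp p^\alpha\asymp\Phi(p)$, the claim follows.

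*Lower bounds.* Choose $q\asymp r^{1/\alpha}$ with $\Lambda(3q)\le e^{r/2}$. Then $r/q=o(A)$. With $\operatorname{sinc}u=\sin u/u$, put

$$\varphi(t):=q\operatorname{sinc}^2(qt/2)\operatorname{sinc}^r(qt/r)\ge0.$$

Its transform is $2\pi(1-|\xi|/q)^+$ convolved with $r$ uniform densities on $[-q/r,q/r]$. So $\hat\varphi$ is supported in $[-2q,2q]$, and $|\hat\varphi^{(j)}|\le2\pi(r/q)^j$ for $j\le r$. On that interval, Cauchy's estimate gives $|\Lambda^{(j)}|\le\Lambda(3q)(r/q)^j$ for $j\le r$. Fourier inversion and $r$ integrations by parts yield

$$|L\varphi(t)|\le4q\,e^{r/2}\min\Big(1,\Big(\frac{2r}{q|t|}\Big)^r\Big).$$

Let $|x|\le A/4$. Splitting the second integral below at $|t|=6r/q$, we get

$$\Big|\int\varphi(t)\,\nu(x+t)\,dt\Big|=\Big|\int L\varphi(t)\,F(x+t)\,dt\Big|\le Cre^{-r/2}.$$

On the other hand, $\int_{|t|\le1/q}\varphi\ge1$ and $\int_{|t|>h/q}\varphi\le8/h$. Take $h=16M/c_0$. If $\nu$ were constant on $[x-h/q,x+h/q]$, the left side would be at least $c_0/2$. For large $A$, every such interval therefore contains a jump of $\nu$. Hence $N(A)\ge cAq\asymp Ar^{1/\alpha}$, which gives both lower bounds. ∎

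## 7. Discussion

For the kernels of Assumption 1, the integral $J$ decides whether the functional risk with the hinge loss can always be minimized exactly by a box-kernel machine on subdivided data. The two halves of the proof meet at the same length scale. Proposition 2 shows that, at suitable frequencies $q$, the margin crossings need a distance of order $q\Phi'(q)^2$ to quadruple their frequency. Section 4 shows that, when these distances are summable, the minimizer reaches the margin within a bounded distance of the edge of the box and stays on it.

Three questions are left open. Theorems 3 and 4 give orders of growth but not leading constants, whereas the constant is known for the Gaussian channel [12, 13]. Theorem 1 gives no bound on the number of cuts for general data. Finally, total positivity is essential to Lemma 2, and we do not know whether the criterion survives without it.

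## Appendix A. Total positivity and sign changes

We use the following case of the theorem of Schoenberg and Whitney [17]; see also [18, Chapter 7]. *If $L$ in (1) has infinite order, then $\det[g(x_i-t_j)]>0$ for all $x_1<\dots<x_N$ and $t_1<\dots<t_N$.*

Let $\rho\ne0$ be a bounded function plus finitely many atoms. Its number of *sign changes* is the least $v$ such that $\mathbb R$ splits into $v+1$ consecutive intervals, on each of which $\rho\ge0$ or $\rho\le0$. It is infinite if there is no such $v$. When it is finite, $\rho=\sum_{j=1}^{v+1}\epsilon_j\rho_j$, where the signs $\epsilon_j$ alternate and the $\rho_j$ are nonzero positive measures on these intervals. We call $\epsilon_1$ the *first sign*. The next lemma is the classical variation-diminishing property [18, Chapter 5], in the form used above.

**Lemma A.1.** *Let $L$ have infinite order, let $\rho\ne0$, and let $z_1<\dots<z_N$.*

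i. *If $(-1)^{i-1}(g*\rho)(z_i)\ge0$ for all $i$, then either $\rho$ has at least $N$ sign changes, or it has exactly $N-1$ and its first sign is positive.*

ii. *If $(g*\rho)(z_i)=0$ for all $i$, then $\rho$ has at least $N$ sign changes.*

PROOF. Suppose that $v+1\le N$. By multilinearity, all minors of the matrix $[(g*\rho_j)(z_i)]$ are positive. Any $v+1$ consecutive rows thus form a matrix whose inverse has entries of sign $(-1)^{i+j}$. Solving for $(\epsilon_j)$ from rows $1,\dots,v+1$ gives $\epsilon_1\ge0$. If $v+2\le N$, rows $2,\dots,v+2$ give $\epsilon_1\le0$, which is impossible. This proves (i). For (ii), apply (i) to both $\rho$ and $-\rho$. ∎

## Appendix B. Smoothing a modulated square wave

We prove Lemma 3. Put $r=\lceil n\rceil$. Fix $x\in[-a,a]$ and put $p=S'(x)\in[1-\delta,1+\delta]$.

*The symbol.* On the disc $|z-1|\le1/2$ we have $\operatorname{Re}z^2\ge1/8$. So $|1+a_j^2z^2|\ge(1+a_j^2)/8$, and $|\Phi'(z)|\le12n$. By Cauchy's estimate, $|\Phi''(z)|\le48n$ for $|z-1|\le1/4$. It follows that $\Theta'-S'=O(n^2/\ell^2)=o(1)$ on $\mathbb R$, and that $\Lambda(p)\le e^{(\theta+1)n}$.

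Let $Q(\zeta):=\Lambda(p)/\Lambda(p+\zeta)$, with Taylor series $\sum_jb_j\zeta^j$. For complex $|\zeta|\le1/4$ we have $|Q(\zeta)|\le e^{12n|\zeta|}$, so $|b_j|\le e^{3n}4^j$. For real $\zeta$ we have $Q(\zeta)\le e^{(\theta+1)n}$. Hence there is $C_\theta$, depending only on $\theta$, such that

$$\Big|Q(\zeta)-\sum_{j<r}b_j\zeta^j\Big|\le(C_\theta|\zeta|)^r\qquad(\zeta\in\mathbb R). \tag{B.1}$$

Indeed, for $|\zeta|\le1/8$ the tail of the series is at most $2e^{3n}(4|\zeta|)^r$. For $|\zeta|\ge1/8$, the left side is at most $(e^{(\theta+1)n}+2e^{3n})(8|\zeta|)^r$.

*The cutoff and the phase.* We use the standard cutoff of Ehrenpreis type. Let $\chi$ be the indicator of $\{|t|\le a+(r+2)/\delta\}$ convolved with $r+2$ uniform densities on $[-1/\delta,1/\delta]$. It has the required support, belongs to $\mathcal C^{r+1}$, and satisfies $|\chi^{(j)}|\le\delta^j$ for $j\le r+1$.

Put $T(t):=S(x+t)-S(x)-pt$. This function is real on $\mathbb R$, and on the strip $|\operatorname{Im}t|\le\ell$ it satisfies

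$$|T'|\le3\delta,\qquad |T''|\le2K/n^2,\qquad |T'''|\le2\delta/\ell^2.$$

For an integer $h\ge1$, put $u_h(t):=\chi(x+t)e^{\mathrm ihT(t)}$. Cauchy's estimate on circles of radius $j/(h\delta)$ bounds the $j$-th derivative of $e^{\mathrm ihT}$ on $\mathbb R$ by $(e^3h\delta)^j$, for $j\le r+1$. So $|u_h^{(j)}|\le(22h\delta)^j$ for these $j$. The support of $u_h$ has length at most $3n^{10}$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\frac1{2\pi}\int|\zeta|^j|\hat u_h|\le\|u_h^{(j)}\|_2+\|u_h^{(j+1)}\|_2\le n^6h\,(22h\delta)^j\qquad(j\le r). \tag{B.2}$$

Moreover,

$$g*(\chi e^{\mathrm ihS})(x)=\frac{e^{\mathrm ihS(x)}}{2\pi}\int\frac{\hat u_h(\zeta)}{\Lambda(hp+\zeta)}\,d\zeta. \tag{B.3}$$

We now fix $\delta$ so small that $22C_\theta\delta\le1/2$ and $110\,\delta\,e^{3\theta+5}\le1/2$.

*The first harmonic.* At $x$, the function $\chi$ equals $1$ and its derivatives vanish. So (B.1)–(B.3) give

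$$\Lambda(p)e^{-\mathrm iS(x)}\,g*(\chi e^{\mathrm iS})(x)=\sum_{j<r}\frac{b_j}{n^j}(-\mathrm i)^jE^{(j)}(0)+O(n^62^{-r}),\qquad E(t):=e^{\mathrm iT(nt)}. \tag{B.4}$$

Let $1\le j<r$. Cauchy's estimate with radius $j/(4n)$ gives $|b_j|n^{-j}\le(4e^3/j)^j$. Since $|E(t)|\le e^{K|t|^2}$ for $|t|\le\sqrt n$, Cauchy's estimate with radius $\sqrt j$ gives $|E^{(j)}(0)|\le(e^K\sqrt j)^j$. The terms of the sum are thus dominated by the summable sequence $(4e^{3+K}/\sqrt j)^j$.

Take any sequence of triples $(L,a,x)$ as in the lemma, with $n\to\infty$. Pass to a subsequence along which the bounded quantities $\Phi'(p)/n$ and $n^2S''(x)$ converge, say to $l$ and $\tau$. The bounds on $\Phi''$ and $T'''$ show that $Q(\zeta/n)\to e^{-l\zeta}$ and $E(t)\to e^{\mathrm i\tau t^2/2}$, locally uniformly in the complex plane. By dominated convergence, the sum in (B.4) tends to

$$\sum_{j\ge0}\frac{(\mathrm il)^j}{j!}\,\frac{d^j}{dt^j}e^{\mathrm i\tau t^2/2}\Big|_{t=0}=e^{-\mathrm i\tau l^2/2}.$$

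This is also the limit of $e^{\mathrm i(\Theta(x)-S(x))}$. Since the sequence was arbitrary,

$$\Lambda(p)\,g*(\chi e^{\mathrm iS})(x)=e^{\mathrm i\Theta(x)}+o(1)$$

uniformly. The harmonics $h=\pm1$ of $W$ therefore contribute $2W_1\cos\Theta(x)+o(1)$.

*The higher harmonics.* Let $h\ge2$. Treating $|\zeta|\le hp/4$ and $|\zeta|>hp/4$ separately, we get

$$\frac1{\Lambda(hp+\zeta)}\le\frac1{\Lambda(3hp/4)}+\Big(\frac{5|\zeta|}h\Big)^r.$$

Since $n(\xi)\ge n/2$ for $\xi\ge p$, we have $\Lambda(p)/\Lambda(3hp/4)\le(3h/4)^{-n/2}$. By (B.2) and (B.3),

$$\Lambda(p)\,\big|g*(\chi e^{\mathrm ihS})(x)\big|\le n^6h\Big((3h/4)^{-n/2}+e^{(\theta+1)n}(110\delta)^r\Big).$$

Put $H=\lceil e^{2(\theta+2)n}\rceil$. As $W_h=O(1/|h|)$, the choice of $\delta$ shows that the harmonics with $2\le|h|\le H$ contribute $o(1)$ in total.

By Parseval's identity, the rest of the Fourier series of $W$ has $\mathcal L^1$-norm $O(H^{-1/2})$ over a period. Also $1/2\le S'\le2$, and $\|g\|_\infty\le1$ because $\Lambda(\xi)\ge\max(1,|\xi|^n)$. This remainder therefore contributes $O(\Lambda(p)\,n^{10}H^{-1/2})=O(n^{10}e^{-n})$, and Lemma 3 follows. ∎
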